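# Optimal Hyperplane Hashing in Logarithmic and Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane hashing retrieves, from $n$ points in $\mathbb R^d$, one that makes a small angle with a query hyperplane. The bilinear hash of Liu et al. (2012) does so with $n^\rho$ tables and query time about $n^\rho$, and distance-sensitive hashing later reduced $\rho$. These exponents ignore the dimension and tie the memory to the query time. We determine the exact trade-off between space and query time for data-independent hyperplane hashing, for all fixed angle thresholds and all dimensions $d=\Omega(\log n)$. Whenever $d=\Theta(\log n)$, our exponent is strictly smaller than that of distance-sensitive hashing. Almost linear space always suffices for polynomially sublinear queries. The matching lower bound follows from a sharp Lipschitz law for the inner products between two arbitrary subsets of the sphere.

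## 1. Introduction

Locality-sensitive hashing avoids a linear scan by arranging that a query shares buckets mostly with the points it should retrieve (Gionis et al., 1999). In *point-to-hyperplane* search, these are the points almost orthogonal to the normal of the query. The main application is active learning with SVMs, which repeatedly asks for the unlabeled sample closest to the decision boundary (Tong & Koller, 2001).

Jain et al. (2010) gave the first hash families for this problem. Liu et al. (2012) introduced a bilinear family, and their Theorems 1 and 2 give a sublinear query time for it. Multilinear functions (X. Liu et al., 2016) and methods for unnormalized data (Huang et al., 2021) followed. The best hashing exponent we know of is due to Aumüller et al. (2018), whose lower bounds concern monotone collision probabilities.

For point-to-point search, more is known. Asymmetric filters trade space for time (Laarhoven, 2015; Andoni et al., 2017; Christiani, 2017), and exponents improve when $d=\Theta(\log n)$ (Becker et al., 2016). Lower bounds are harder in this regime. The bound of O'Donnell et al. (2014) excludes collision probabilities as small as $e^{-\Theta(d)}$, and that of Kirshanova & Laarhoven (2021) treats random point-to-point instances.

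This paper characterizes the exponents that hyperplane hashing can attain by two explicit inequalities. Theorem 1 gives a data structure for every pair of space and query exponents satisfying them, using the product-code technique of Becker et al. (2016). Theorem 3 shows that no data-independent scheme attains any other pair, whatever the shape of its buckets.

The main new tool is Theorem 2, which limits how fast the number of pairs in a bucket can decay as their inner product grows. It is related to the reverse hypercontractive inequality for even functions of Nakamura & Tsuji (2024). That inequality compares a correlated pair with an independent pair, whereas we must compare two different correlations at the exponential scale in $d$.

## 2. Problem

Database points $x$ and hyperplane normals $w$ are unit vectors. As in Liu et al. (2012), their distance is the squared angle $\arcsin^2|x\cdot w|$. If some point is within distance $r$ of the query, we must return one within distance $r(1+\epsilon)$. Fix $r,\epsilon>0$ with $r(1+\epsilon)<\pi^2/4$, and put
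$$a=\sin\sqrt r,\qquad b=\sin\sqrt{r(1+\epsilon)},\qquad 0<a<b<1 .$$
A pair is *near* if $|x\cdot w|\le a$ and *far* if $|x\cdot w|>b$. Except in Corollary 2, we let $n\to\infty$ with
$$\frac{2\ln n}{d}\to\delta\in(0,\infty).$$

A *scheme* is a random, jointly measurable, countable family of pairs $(A_i,B_i)$ of Borel subsets of the sphere, drawn independently of the data. Bucket $i$ stores the points in $A_i$ and is probed by the queries in $B_i$.

**Definition 1.** Let $\rho_u\ge0$ and $0\le\rho_q<1$. The pair $(\rho_u,\rho_q)$ is *attainable* if, for every $\eta>0$ and all large $n$, some scheme satisfies the following for all unit $x,w$:

- (H1) $\mathbf E\,\#\{i:x\in A_i\}\le n^{\rho_u+\eta}$.
- (H2) $\mathbf E\,\#\{i:w\in B_i\}\le n^{\rho_q+\eta}$.
- (H3) $\mathbf E\,\#\{i:x\in A_i,\ w\in B_i\}\le n^{\rho_q-1+\eta}$ if the pair is far.
- (H4) $\mathbf{Pr}[\exists i:x\in A_i,\ w\in B_i]\ge2/3$ if the pair is near.

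This is the usual filtering model (Christiani, 2017). It covers multiple tables, different hash functions for points and queries, and multi-probe lookups.

Running times count arithmetic operations on reals. We write $\Sigma_s=\begin{pmatrix}1&s\\ s&1\end{pmatrix}$, and $\mathrm{Gr}(u,v)$ for the Gram matrix of $u,v$.

## 3. Randomized Hyperplane Filtering

We recall the known exponents, define our filters, and then analyze them.

### 3.1. Background – Dimension-Free Hash Functions

A hash family with collision probability at least $p_1$ on near pairs and at most $p_2$ on far pairs attains $\rho_u=\rho_q=\ln p_1/\ln p_2$. The bilinear family and the annulus family of Aumüller et al. (2018) give, respectively,
$$\rho_{\rm BH}=\frac{\ln\left(\frac12-\frac{2r}{\pi^2}\right)}{\ln\left(\frac12-\frac{2r(1+\epsilon)}{\pi^2}\right)},\qquad \rho_{\rm DSH}=\frac{(1+a^2)(1-b^2)}{(1-a^2)(1+b^2)} .$$

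### 3.2. Planar Filters

Fix $u,v$ in the open unit disc of $\mathbb R^2$ and a radius $\gamma>0$. Let $U$ be a uniformly random $m\times2$ matrix with orthonormal columns. The filter $U$ *accepts* a point $x\in\mathbb R^m$ if $\|U^\top x-u\|\le\gamma$, and a query $w$ if $\|U^\top w-v\|\le\gamma$. Its behavior is governed by
$$z(t)=\frac{\det(\Sigma_t-\mathrm{Gr}(u,v))}{\det\Sigma_t}=\frac{(1-\|u\|^2)(1-\|v\|^2)-(t-u\cdot v)^2}{1-t^2}. \tag{1}$$

### 3.3. Theoretical Analysis

**Lemma 1.** *Let $u\ne\pm v$ and $\eta>0$. For small enough $\gamma$ and all large $m$, the following hold.*

1. *A unit point is accepted with probability at most $(1-\|u\|^2+\eta)^{m/2}$, and a unit query with probability at most $(1-\|v\|^2+\eta)^{m/2}$.*
2. *Unit vectors with $x\cdot w=t$ are both accepted with probability at most $(\max\{z(t),0\}+\eta)^{m/2}$, and never if $|t|=1$.*
3. *Suppose $\Sigma_s\succ\mathrm{Gr}(u,v)$ and $\eta<z(s)$. Whenever $\mathrm{Gr}(x,w)$ lies in a certain neighborhood of $\Sigma_s$, independent of $m$, both are accepted with probability at least $(z(s)-\eta)^{m/2}$.*

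*Proof.* For unit $x$, the vector $U^\top x$ has density proportional to $(1-\|y\|^2)^{(m-4)/2}$. This gives part 1.

Let $\Sigma=\mathrm{Gr}(x,w)$. The matrix $U^\top[x\ w]$ has the law of $\Xi\Sigma^{1/2}$, where $\Xi$ is a $2\times2$ corner of a Haar orthogonal matrix. The density of $\Xi$ is $c_m\det(I-\Xi^\top\Xi)^{(m-5)/2}$ on $\|\Xi\|<1$, with $c_m=e^{o(m)}$ (Eaton, 1989, Ch. 7). At $\Xi=[u'\ v']\Sigma^{-1/2}$, the determinant equals $\det(\Sigma-\mathrm{Gr}(u',v'))/\det\Sigma$.

Continuity gives part 3. It also gives part 2, uniformly for $t$ bounded away from $\pm1$. No other $t$ matters, because joint acceptance forces $\|x\mp w\|\ge\|u\mp v\|-2\gamma$. □

To describe the trade-off, put
$$P=e^{\delta\rho_u},\qquad Q=e^{\delta\rho_q},\qquad f_\sigma(s)=\frac{\sigma^2-s^2}{\sigma(1-s^2)} .$$
For $0<\sigma\le1$ and $0\le s<1$, the function $f_\sigma(s)$ is increasing in $\sigma$ and nonincreasing in $s$. Let $\sigma_s\in(s,1]$ be the unique solution of $f_\sigma(s)=(PQ)^{-1/2}$. The two conditions are
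$$(1-ab)\sqrt{Q-1}+(b-a)\sqrt{P-1}\ \ge\ \sqrt{(1-a^2)(1-b^2)\,Q\,(1-e^{-\delta})}, \tag{I}$$
$$\sqrt{PQ}\;f_{\sigma_a}(b)\ \le\ Qe^{-\delta}. \tag{II}$$
We will use that $\theta=\operatorname{artanh}b-\operatorname{artanh}a$ satisfies
$$(\cosh\theta,\ \sinh\theta)=\frac{(1-ab,\ b-a)}{\sqrt{(1-a^2)(1-b^2)}}. \tag{2}$$

**Lemma 2.** *Assume (I) and (II). For every $s\in[-a,a]$ there are $u\neq\pm v$ such that $\Sigma_s\succ\mathrm{Gr}(u,v)$ and*
$$1-\|u\|^2=Pz(s),\qquad 1-\|v\|^2=Qz(s),\qquad z(t)\le Qe^{-\delta}z(s)\quad(b\le|t|<1).$$

*Proof.* Replacing $v$ by $-v$ reflects $z$, so assume $s\ge0$. Both conditions remain true with $s$ in place of $a$: (I) by (2), and (II) because $\sigma_s\le\sigma_a$.

For $s\le\ell\le\ell_{\max}:=s+\sqrt{(P-1)(Q-1)}$, we have
$$\Omega:=\frac1{1-s^2}\begin{pmatrix}Q&-\ell\\-\ell&P\end{pmatrix}\succeq\Sigma_s^{-1}.$$
Hence $\Sigma_s-\Omega^{-1}=\mathrm{Gr}(u,v)$ for some $u,v$. Inverting $\Omega$ gives
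$$z(s)=\frac{1-s^2}{PQ-\ell^2},\quad 1-\|u\|^2=Pz(s),\quad 1-\|v\|^2=Qz(s),\quad u\cdot v=s-\ell z(s).$$
In particular $0<z(s)\le1$, so $u\cdot v\ge0$ when $\ell=s$. Choose the largest $\ell\le\ell_{\max}$ with $u\cdot v\ge0$.

If $\ell=\ell_{\max}$, substitution in (1) gives
$$\frac{z(b)}{z(s)}=\frac{(1-s^2-(b-s)\ell)^2-PQ(b-s)^2}{(1-s^2)(1-b^2)}=Q-\frac{\left((1-sb)\sqrt{Q-1}+(b-s)\sqrt{P-1}\right)^2}{(1-s^2)(1-b^2)} .$$
This is at most $Qe^{-\delta}$ by (I).

Otherwise $u\cdot v=0$. Then $z(t)=\sigma f_\sigma(t)$ with $\sigma=\sqrt{PQ}\,z(s)$, so $\sigma=\sigma_s$. Now (II) gives the same bound on $z(b)/z(s)$.

Put $c=Qe^{-\delta}z(s)$. Since $\rho_q<1$, we have $c<z(s)\le1$. The polynomial $g(t)=(1-t^2)(z(t)-c)$ is therefore a concave quadratic, with $g(s)>0\ge g(b)$. So $g<0$ on $(b,1]$. Also $g(-t)\le g(t)$ for $t\ge0$, because $u\cdot v\ge0$. This proves the bound for $|t|\ge b$. Finally, $u=\pm v$ would give $g(\pm1)=0$, which is excluded. □

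**Theorem 1.** *If (I) and (II) hold, then $(\rho_u,\rho_q)$ is attainable. Moreover, for every $\eta>0$, the search problem can be solved with success probability $1-o(1)$ per query, expected space and preprocessing time $O(n^{1+\rho_u+\eta})$, and expected query time $O(n^{\rho_q+\eta})$.*

*Proof.* Fix $s\in[-a,a]$ and take $u,v$ from Lemma 2. Apply Lemma 1 with a small error $\eta'$. Let $K$ be a large constant, and pad with zeros so that $d=Km$.

Apply a uniformly random rotation, and split each vector into $K$ blocks of length $m$. For each block draw $L=\lceil(z(s)-2\eta')^{-m/2}\rceil$ independent filters. A bucket is a choice $(U_1,\dots,U_K)$ of one filter per block. It stores $x$ if each $U_j$ accepts $\sqrt K x_j$ as a point. It is probed by $w$ if each $U_j$ accepts $\sqrt K w_j$ as a query.

For a given bucket, stack the matrices $U_j/\sqrt K$ into a $d\times2$ matrix $U$. Its columns are orthonormal, and $U^\top x$ is the average of the vectors $U_j^\top\sqrt Kx_j$. Thus membership in the bucket implies acceptance by $U$. Composed with the rotation, $U$ is a uniformly random filter in dimension $d$.

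There are $L^K$ buckets. By Lemmas 1 and 2, the expectations in (H1), (H2) and (H3) are at most
$$2^K\left(\frac{Cz(s)+\eta'}{z(s)-2\eta'}\right)^{d/2}\qquad\text{with }C=P,\ Q,\ Qe^{-\delta}\text{ respectively.}$$
Since $e^{\delta d/2}=n^{1+o(1)}$, these are the required bounds when $\eta'$ is small.

Let $x\cdot w$ lie in a sufficiently small fixed open interval around $s$. With probability $1-o(1)$ over the rotation, every $K\,\mathrm{Gr}(x_j,w_j)$ lies in the neighborhood from Lemma 1(3). Each block then lacks a common filter with probability at most $\exp(-L(z(s)-\eta')^{m/2})=o(1)$. So $x$ and $w$ share a bucket with probability $1-o(1)$. Finitely many such intervals cover $[-a,a]$, and the union of their schemes satisfies (H1)–(H4).

To list the buckets of a vector, test all $KL=n^{O(1/K)}$ filters and enumerate the product of the $K$ accepting sets. Store the nonempty buckets in a dictionary. A query scans its buckets and stops at the first point that is not far. By (H3), it meets at most $n^{\rho_q+\eta}$ far entries in expectation. Taking $K$ large and adjusting $\eta$ absorbs the filter tests and all factors polynomial in $d$. □

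## 4. Optimal Hyperplane Hashing

We now show that (I) and (II) are necessary. We prove an entropy inequality, transfer it to subsets of the sphere, and apply the result to one bucket.

### 4.1. An Entropy Inequality

Call a random pair $(X,Y)\in\mathbb R^k\times\mathbb R^k$ *regular* if it has a density, finite second moments and finite differential entropy. Then all marginal and conditional entropies below are finite, and almost all the conditional laws are regular. For constants $c_0,c_1,c_2\ge0$ and $\ell\in\mathbb R^2$, define
$$\Phi(X,Y)=c_0I(X;Y)-c_1h(X|Y)-c_2h(Y|X)+\mathbf E\|\ell_1X+\ell_2Y\|^2 .$$
Let $\Phi(X,Y\,|\,W)$ be the average of $\Phi$ over the conditional laws given $W$.

**Lemma 3.** *Split a regular pair into blocks $(X_j,Y_j)$, and suppose its density is $F(x)G(y)\prod_jH_j(x_j,y_j)$. Put $W_j=(Y_{<j},X_{>j})$. Given $W_j$, the pair $(X_j,Y_j)$ has a density of the form $\tilde F(x_j)\tilde G(y_j)H_j(x_j,y_j)$, and*
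$$\Phi(X,Y)\ge\sum_j\Phi(X_j,Y_j\,|\,W_j).$$

*Proof.* For the first claim, integrate $F\prod_{i<j}H_i$ over $x_{<j}$ and $G\prod_{i>j}H_i$ over $y_{>j}$.

The form of the density makes $X_{\le j}$ and $Y_{>j}$ independent given $(Y_{\le j},X_{>j})$. The chain rule therefore gives
$$h(X|Y)=\sum_jh(X_j|Y,X_{>j})=\sum_jh(X_j|Y_j,W_j),$$
$$h(Y|X)=\sum_jh(Y_j|X,Y_{<j})=\sum_jh(Y_j|X_j,W_j).$$
Also $h(Y)\ge\sum_jh(Y_j|W_j)$, so $I(X;Y)\ge\sum_jI(X_j;Y_j|W_j)$. The quadratic term is additive. □

Fix $\lambda>0$. Let $\mathcal G_k$ be the class of regular pairs in $\mathbb R^k\times\mathbb R^k$ with a density $F(x)G(y)e^{\lambda x\cdot y}$. Let $\Phi_*$ be the infimum of $\Phi$ over the centered Gaussians in $\mathcal G_1$. We only consider functionals with $\Phi_*>-\infty$.

The next proof uses the doubling method of Lieb (1990) and Geng & Nair (2014). Courtade & Wang (2025) prove a related Gaussian saturation principle for Blaschke–Santaló inequalities.

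**Lemma 4.** *$\Phi\ge k\Phi_*$ on $\mathcal G_k$.*

*Proof.* By Lemma 3 we may take $k=1$. For $\tau>0$ let $\Phi_\tau=\Phi+\tau\Psi$, where
$$\Psi=I(X;Y)-h(X|Y)-h(Y|X)+\mathbf E\|X\|^2+\mathbf E\|Y\|^2 .$$
Lemma 3 applies to $\Phi_\tau$ as well, and $\Psi\ge-\ln\pi$ on $\mathcal G_1$. It suffices to show that $\Phi_\tau$ has a centered Gaussian minimizer on $\mathcal G_1$. Then $\Phi+\tau\Psi\ge\Phi_*-\tau\ln\pi$, and we let $\tau\to0$.

*Existence.* We have $h(X|Y)\le\frac12\ln(2\pi e\,\mathbf EX^2)$, and likewise for $Y$. So along a minimizing sequence the second moments are bounded, and hence so are the mutual information and all entropies. Pass to a weak limit.

Mutual information and the quadratic terms are weakly lower semicontinuous. So are $-h(X)$ and $-h(Y)$ under a second-moment bound. Since $-h(X|Y)=I(X;Y)-h(X)$, the limit is regular and its value is at most the infimum.

A regular law $\mu$ belongs to $\mathcal G_1$ exactly when $M=e^{-\lambda xy}\mu$ is a product measure. This means that $M(f\otimes g)M(f'\otimes g')=M(f\otimes g')M(f'\otimes g)$ for all continuous, compactly supported $f,f',g,g'$. The identity passes to weak limits, so the limit is a minimizer in $\mathcal G_1$.

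*Gaussianity.* Translations preserve $\mathcal G_1$, so every minimizer is centered. Take independent copies $(X',Y')$ and $(X'',Y'')$ of a minimizer. Apply the same rotation to $(X',X'')$ and to $(Y',Y'')$, obtaining $(X_1,X_2)$ and $(Y_1,Y_2)$. This pair lies in $\mathcal G_2$, and its value is twice the minimum. By Lemma 3, almost every conditional law of $(X_1,Y_1)$ given $X_2$ is a minimizer, and so is centered.

The rotation was arbitrary. Hence, for $V\in\{X,Y\}$ and all real $t,t'$,
$$\mathbf E\left[(t'V'-tV'')\,e^{i(tX'+t'X'')}\right]=0 .$$
Write $\varphi(t)=\mathbf Ee^{itX}$ and $\varphi_V(t)=\mathbf E[Ve^{itX}]$. The identity reads $t'\varphi_V(t)\varphi(t')=t\varphi(t)\varphi_V(t')$. Dividing by $t'$ and letting $t'\to0$ gives
$$\varphi_V(t)=it\,\mathbf E[VX]\,\varphi(t).$$
With $V=X$, this says that $X$ is Gaussian. With $V=Y$, it then gives $\mathbf E[Y|X]=cX$ for a constant $c$.

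The function $\mathcal L(x)=\int G(y)e^{\lambda xy}dy$ is finite and positive almost everywhere, since $F\mathcal L$ is a Gaussian density. By convexity it is finite everywhere. We have $(\ln\mathcal L)'(x)=\lambda cx$. So, given $X=x$, the moment generating function of $Y$ is
$$\mathcal L(x+t/\lambda)/\mathcal L(x)=e^{cxt+ct^2/(2\lambda)}.$$
Thus $(X,Y)$ is jointly Gaussian. □

We also need a version that tolerates errors in the exponent. It uses the following classical fact (Rüschendorf & Thomsen, 1993; Nutz, 2022, Sec. 4). Among the couplings of two compactly supported laws, $\lambda'\mathbf E[X\cdot Y]-I(X;Y)$ has a unique maximizer, and its density relative to the product of the marginals has the form $F(x)G(y)e^{\lambda'x\cdot y}$.

**Lemma 5.** *Let a regular pair be supported on $\{\|x\|^2,\|y\|^2\le2k\}\subset\mathbb R^k\times\mathbb R^k$. Suppose its density is $F(x)G(y)e^{\lambda x\cdot y+R(x,y)}$, with $|R|\le\kappa k$ on that set. Then $\Phi\ge k(\Phi_*-C\sqrt\kappa)$, where $C$ depends only on $\lambda$ and the coefficients of $\Phi$.*

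*Proof.* The support condition alone gives $\Phi\ge-O(k)$, so assume $2\sqrt\kappa\le\lambda/2$. Let $\mu$ be the given law. On couplings with the same marginals, put $J=\lambda\mathbf E[X\cdot Y]-I(X;Y)$.

Relative to the product of its marginals, $\mu$ has density $e^{f(x)+g(y)+\lambda x\cdot y+R}$. Here $f$ and $g$ are essentially bounded, because this density integrates to $1$ in each variable. For any coupling $\mu'$, the inequality $\mathrm{KL}(\mu'\|\mu)\ge0$ gives
$$J(\mu')\le-\mathbf Ef(X)-\mathbf Eg(Y)+\kappa k\le J(\mu)+2\kappa k .$$

Write $\Delta(\mu')=\mathbf E_{\mu'}[X\cdot Y]-\mathbf E_\mu[X\cdot Y]$. By weak compactness and semicontinuity, some coupling $\mu'$ maximizes $J-\Delta^2/(2k)$. Comparing it with $\mu$ yields
$$|\Delta(\mu')|\le2\sqrt\kappa\,k,\qquad I(\mu')\le I(\mu)+\lambda\Delta(\mu').$$
The marginals agree, so $\Phi(\mu')\le\Phi(\mu)+O(\sqrt\kappa\,k)$.

The functional $J$ is concave. First-order optimality along segments therefore shows that $\mu'$ maximizes $\lambda'\mathbf E[X\cdot Y]-I(X;Y)$, where $\lambda'=\lambda-\Delta(\mu')/k$. By the fact above, $((\lambda'/\lambda)X,Y)$ lies in $\mathcal G_k$ under $\mu'$. This rescaling changes $\Phi$ by $O(\sqrt\kappa\,k)$, and Lemma 4 finishes the proof. □

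### 4.2. Inner Products Between Two Sets

Let $A,B\subset S^{d-1}$ be given along a sequence $d\to\infty$. Suppose their normalized measures satisfy $|A|^{2/d}\to\alpha>0$ and $|B|^{2/d}\to\beta>0$. For independent uniform $x,w$, define
$$m_d(E)=\mathbf{Pr}[x\in A,\ w\in B,\ x\cdot w\in E].$$
By Helly's theorem we may pass to a subsequence on which $m_d([s,\infty))^{2/d}$ converges for every $s$. The *profile* $D$ is the left-continuous version of the limit. It is nonincreasing and upper semicontinuous, with $0\le D\le\alpha\beta$.

Put $Z(s)=D(s)/(1-s^2)$. A cap of height $s\ge0$ has measure $(1-s^2)^{d/2}e^{o(d)}$, so $Z\le\min\{\alpha,\beta\}$ on $[0,1)$.

Since $D$ might be discontinuous, we test it as in the theory of viscosity solutions. A function *touches $D$ from above* at $s_0$ if it is at least $D$ near $s_0$ and equals $D$ at $s_0$. Touching from below is defined in the same way.

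**Lemma 6.** *Suppose a $C^2$ function with slope $-2\xi<0$ at $s_0\in(-1,1)$ touches $D$ from above there. Then, with $D_0=D(s_0)$ and $Z_0=Z(s_0)$,*
$$\xi^2\le\alpha\beta-D_0, \tag{3}$$
$$(\xi-s_0Z_0)^2\le(\alpha-Z_0)(\beta-Z_0). \tag{4}$$

*Proof.* The slope is negative and $D\ge0$, so $D_0>0$. Put $\lambda=\xi/D_0$.

*Step 1: a law concentrated at $s_0$.* Let $\phi(s)=\lambda(s-s_0)-M(s-s_0)^2$. For a large constant $M$, the point $s_0$ is the unique maximizer of $\frac12\ln D+\phi$ on $[-1,1]$. For compact $E\subset[-1,1]$, covering $E$ by short intervals and using upper semicontinuity gives
$$\limsup\frac1d\ln\int_Ee^{d\phi}\,dm_d\le\max_E\left(\tfrac12\ln D+\phi\right).$$
For small $\eta>0$ we have $D(s_0+\eta)<D_0$, and so $m_d([s_0-\eta,s_0+\eta])\ge D_0^{d/2}e^{-o(d)}$. Therefore $e^{d\phi}m_d$ has total mass $D_0^{d/2}e^{o(d)}$, and after normalization it concentrates at $s_0$.

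Thicken $A$ to $\hat A=\{tx:x\in A,\ \sqrt{d-1}\le t\le\sqrt d\}$, which has volume $(2\pi e\alpha)^{d/2}e^{o(d)}$. Define $\hat B$ likewise. Consider the law on $\hat A\times\hat B$ with density proportional to $e^{d\phi(X\cdot Y/d)}$. Its normalizing integral is $(2\pi e)^dD_0^{d/2}e^{o(d)}$, and under it $X\cdot Y/d\to s_0$ in probability.

Fix $K$, and split the coordinates into $K$ blocks of sizes $k_j=d/K+O(1)$. By averaging over rotations, we can choose coordinates so that $\|X_j\|^2,\|Y_j\|^2\le2k_j$ for all $j$, with probability $1-o(1)$. Delete from $\hat A$ and $\hat B$ the vectors violating these bounds. In the exponent, replace $X\cdot Y$ by $\sum_jT_j$, where $T_j=\lfloor X_j\cdot Y_j\rfloor$. This changes the weight by a factor $e^{O(K)}$.

The resulting pair $(X,Y)$ still has $X\cdot Y/d\to s_0$ in probability. Since $\phi(s_0)=0$, it satisfies, up to $o(d)$,
$$h(X,Y)=\tfrac d2\ln\left((2\pi e)^2D_0\right),\quad h(X)\le\tfrac d2\ln(2\pi e\alpha),\quad h(Y)\le\tfrac d2\ln(2\pi e\beta). \tag{5}$$

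*Step 2: linearizing in each block.* The vector $T=(T_j)$ has entropy $O(K\log d)$. Adding or removing any part of it from a conditioning changes each entropy by $o(d)$. Given $T$, Lemma 3 applies with indicator functions $H_j$. Hence, with $T_{-j}=(T_i)_{i\ne j}$,
$$\Phi(X,Y)\ge\sum_j\Phi(X_j,Y_j\,|\,W_j,T_{-j})-o(d).$$

Put $\tau_j=\sum_{i\ne j}T_i/d$. By the first claim of Lemma 3, the density of $(X_j,Y_j)$ given $(W_j,T_{-j})$ has the form
$$\tilde F(x_j)\,\tilde G(y_j)\,\exp\big(d\,\phi(\tau_j+\lfloor x_j\cdot y_j\rfloor/d)\big).$$
We have $|x_j\cdot y_j|\le2k_j$. So the exponent is a constant plus $\lambda x_j\cdot y_j+R$, where
$$|R|\le\kappa_jk_j,\qquad\kappa_j=O\left(|\tau_j-s_0|+1/K+1/k_j\right).$$
The implied constant depends only on $\lambda$ and $M$, and $\mathbf E\kappa_j=O(1/K)+o(1)$. Lemma 5 and Jensen's inequality give $\Phi(X,Y)/d\ge\Phi_*-O(K^{-1/2})-o(1)$.

For fixed joint entropy and second moments, $\Phi$ is nondecreasing in $h(X)$ and $h(Y)$. Insert (5), let $d\to\infty$, and then let $K\to\infty$. We obtain
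$$\frac{c_0}2\ln\frac{\alpha\beta}{D_0}-\frac{c_1}2\ln\frac{2\pi eD_0}\beta-\frac{c_2}2\ln\frac{2\pi eD_0}\alpha+\ell^\top\Sigma_{s_0}\ell\ \ge\ \Phi_* . \tag{6}$$

*Step 3: proof of (3).* A centered Gaussian in $\mathcal G_1$ has precision matrix $\Omega'=\begin{pmatrix}\omega_1'&-\lambda\\-\lambda&\omega_2'\end{pmatrix}\succ0$. With $t=\lambda^2/(\omega_1'\omega_2')$, it has
$$I(X;Y)=-\tfrac12\ln(1-t),\quad h(X|Y)=\tfrac12\ln\frac{2\pi e}{\omega_1'},\quad h(Y|X)=\tfrac12\ln\frac{2\pi e}{\omega_2'} .$$
Take $c_0=1-c$, $c_1=c_2=c\in(0,1)$ and $\ell=0$. The Gaussian value of $\Phi$ is
$$-\tfrac12\left[(1-c)\ln(1-t)+c\ln t\right]-c\ln(2\pi e/\lambda),$$
which is smallest at $t=c$. With $y_1=D_0/(\alpha\beta)$ and $y_2=\xi^2/(\alpha\beta)$, inequality (6) becomes
$$(1-c)\ln\frac{y_1}{1-c}+c\ln\frac{y_2}c\le0 .$$
Choosing $c=y_2/(y_1+y_2)$ gives $y_1+y_2\le1$, which is (3).

*Step 4: proof of (4).* Let $\Omega$ have diagonal entries $\omega_1=\beta/D_0$ and $\omega_2=\alpha/D_0$, and off-diagonal entries $-\lambda$. By (3), $\Omega\succ0$. For $p\in\mathbb R^2$, take $c_0=0$, $c_i=2\omega_ip_i^2$ and $\ell=\Omega p$. We claim that $\Phi_*$ is attained at precision $\Omega$.

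Write a competitor as $\Omega'=\Omega+\Delta$, with $\Delta=\operatorname{diag}(\omega_i(t_i-1))$ and $t_i>0$. Let $\psi(t)=t-1-\ln t$. Since $\Omega\Omega'^{-1}\Omega=\Omega-\Delta+\Delta\Omega'^{-1}\Delta$, we have
$$\Phi(\Omega')-\Phi(\Omega)=p^\top\left[\Delta\Omega'^{-1}\Delta-\operatorname{diag}(\omega_i\psi(t_i))\right]p. \tag{7}$$
Define
$$g(t)=\frac{t\,\psi(1/t)}{\psi(t)}=\frac{\int_0^1y\,t^y\,dy}{\int_0^1(1-y)\,t^y\,dy},\qquad g(1)=1 .$$
Then $g(1/t)=1/g(t)$ and $(t+g(t))\psi(t)=(t-1)^2$.

The derivative of $\ln g$ with respect to $\ln t$ is the mean of $y\in[0,1]$ under the weight $yt^y$, minus its mean under the weight $(1-y)t^y$. The ratio of these weights increases in $y$, so the derivative lies in $[0,1]$. Consequently
$$g(t_1)g(t_2)=\frac{g(t_1)}{g(1/t_2)}\ge\min\{1,t_1t_2\}>\frac{\lambda^2}{\omega_1\omega_2},$$
where the last step uses $\Omega,\Omega'\succ0$. It follows that $\Omega'\preceq\operatorname{diag}(\omega_i(t_i+g(t_i)))$. Inverting this inequality shows that (7) is nonnegative, which proves the claim.

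For this $\Phi$, the entropy terms on the two sides of (6) agree. What remains is $\ell^\top\Sigma_{s_0}\ell\ge\ell^\top\Omega^{-1}\ell$ for every $\ell$. Hence
$$D_0(\Omega-\Sigma_{s_0}^{-1})=\begin{pmatrix}\beta-Z_0&s_0Z_0-\xi\\ s_0Z_0-\xi&\alpha-Z_0\end{pmatrix}\succeq0,$$
which gives (4). □

**Theorem 2.** *Every profile has the following two properties.*

1. *The function $\sqrt{\alpha\beta-D}$ is $1$-Lipschitz on $(-1,1)$.*
2. *For $0<a<b<1$, $\bar\alpha\ge\alpha$ and $\bar\beta\ge\beta$, with $\theta$ as in (2),*
$$\sqrt{\bar\beta-Z(b)}\le\cosh\theta\,\sqrt{\bar\beta-Z(a)}+\sinh\theta\,\sqrt{\bar\alpha-Z(a)} .$$

*Proof.* We begin with an observation. Let $\zeta$ be bounded and lower semicontinuous on an open interval. Suppose $\zeta(s_2)-\zeta(s_1)>c(s_2-s_1)$ for some $s_1<s_2$ and $c>1$. Put $\chi(s)=cs-M\max\{s_1-s,0\}^3$, and minimize $\zeta-\chi$ over $[s_1-\eta,s_2]$ for a small $\eta>0$. When $M$ is large, neither endpoint is a minimizer. So $\chi$ plus a constant touches $\zeta$ from below at a point where its slope exceeds $1$.

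For part 1, take $\zeta=\sqrt{\alpha\beta+\eta-D}$ with $\eta>0$. Suppose a $C^2$ function $\chi$ touches $\zeta$ from below at $s_0$, with slope above $1$. Then $\alpha\beta+\eta-\chi^2$ touches $D$ from above, with $\xi=\chi(s_0)\chi'(s_0)>\zeta(s_0)$. This contradicts (3). So the nondecreasing function $\zeta$ is $1$-Lipschitz, and we let $\eta\to0$.

For part 2, by continuity we may assume $\bar\alpha>\alpha$ and $\bar\beta>\beta$. Let
$$\Gamma(y)=\ln\left(\sqrt{\bar\alpha-y}+\sqrt{\bar\beta-y}\right),\qquad\text{so that}\qquad\Gamma'(y)=\frac{-1}{2\sqrt{(\bar\alpha-y)(\bar\beta-y)}} .$$
Take $\zeta(t)=\Gamma(Z(\tanh t))$ for $t>0$. Suppose $\chi$ touches $\zeta$ from below at $\operatorname{artanh}s_0$, with slope above $1$. Then $(1-s^2)\,\Gamma^{-1}(\chi(\operatorname{artanh}s))$ touches $D$ from above at $s_0$. Differentiating gives $\xi-s_0Z_0>\sqrt{(\bar\alpha-Z_0)(\bar\beta-Z_0)}$. In particular $\xi>0$, and (4) is contradicted. Therefore $\Gamma(Z(b))\le\Gamma(Z(a))+\theta$.

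Let $R_\beta$ be the right side of the claimed inequality, and let $R_\alpha$ be the same expression with $\bar\alpha$ and $\bar\beta$ exchanged. Then
$$R_\alpha+R_\beta=e^{\Gamma(Z(a))+\theta},\qquad R_\alpha^2-R_\beta^2=\bar\alpha-\bar\beta .$$
If $\sqrt{\bar\beta-Z(b)}>R_\beta$, then also $\sqrt{\bar\alpha-Z(b)}>R_\alpha$. Adding these contradicts the bound on $\Gamma(Z(b))$. □

### 4.3. The Lower Bound

**Theorem 3.** *A pair $(\rho_u,\rho_q)$ is attainable if and only if it satisfies (I) and (II).*

*Proof.* Sufficiency is Theorem 1. For necessity, take schemes as in Definition 1, with $\eta\to0$ slowly. For independent uniform $x,w$, put
$$\nu_i=\mathbf{Pr}[x\in A_i,\ w\in B_i,\ a-1/d\le x\cdot w\le a],\qquad\nu_i'=\mathbf{Pr}[x\in A_i,\ w\in B_i,\ |x\cdot w|>b].$$
By (H4), $\mathbf E\sum_i\nu_i\ge N$ for some $N=(1-a^2)^{d/2}e^{-o(d)}$. By (H1)–(H3), the expected sums of $|A_i|$, $|B_i|$ and $\nu_i'$ are at most $C_1,C_2,C_3$, where, up to factors $e^{o(d)}$,
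$$C_1=P^{d/2},\qquad C_2=Q^{d/2},\qquad C_3=\left(Qe^{-\delta}(1-b^2)\right)^{d/2}.$$
By averaging, some bucket of some outcome has $\nu_i>0$ and
$$|A_i|/C_1+|B_i|/C_2+\nu_i'/C_3\le4\nu_i/N .$$
Since $\nu_i\le|A_i||B_i|$, both sets have measure at least $e^{-O(d)}$.

Put $A=A_i\cup(-A_i)$ and $B=B_i\cup(-B_i)$. This multiplies each of the three costs by at most $4$. Pass to a profile of these sets. It is continuous on $(-1,1)$ by Theorem 2, so in the limit
$$\alpha\le PZ(a),\qquad\beta\le QZ(a),\qquad Z(b)\le Qe^{-\delta}Z(a). \tag{8}$$
In particular $Z(a)>0$. Theorem 2(2), with $\bar\alpha=PZ(a)$ and $\bar\beta=QZ(a)$, now gives (I).

For (II), write $\sigma=\sigma_a$. We may assume $\sigma>b$, since otherwise $f_\sigma(b)\le0$. By symmetry $D(0)=\alpha\beta$. With $\xi=\sqrt{\alpha\beta-D(a)}$ and $t=b-a$, Theorem 2(1) gives
$$\xi\le a,\qquad D(b)\ge D(a)-2\xi t-t^2 .$$
Put
$$\lambda=\frac\xi{D(a)},\qquad\Lambda=\frac{\sqrt{PQ}}{1-a^2}=\frac\sigma{\sigma^2-a^2},\qquad\lambda_0=\frac a{\sigma^2-a^2}.$$
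By (8), $\xi^2+D(a)=\alpha\beta\le\Lambda^2D(a)^2$, that is, $1/D(a)\le\Lambda^2-\lambda^2$. Together with $\xi\le a$, this gives $\lambda\le a(\Lambda^2-\lambda^2)$. The number $\lambda_0$ satisfies this with equality, so $\lambda\le\lambda_0$. Also $\lambda_0t<1$, because $\sigma>b$. Therefore
$$\frac{D(b)}{D(a)}\ge(1-\lambda t)^2-\Lambda^2t^2\ge(1-\lambda_0t)^2-\Lambda^2t^2=\frac{\sigma^2-b^2}{\sigma^2-a^2}.$$
Equivalently, $Z(b)/Z(a)\ge f_\sigma(b)/f_\sigma(a)=\sqrt{PQ}\,f_\sigma(b)$. With (8), this is (II). □

## 5. Comparisons

### 5.1. Balanced and Compact Hashing

**Corollary 1.** *The least attainable exponent with $\rho_u=\rho_q$ is*
$$\rho^*(\delta)=\frac{\ln f_\sigma(a)}{\ln f_\sigma(b)},\qquad\text{where }\sigma\in(b,1)\text{ solves }f_\sigma(b)=e^{-\delta}.$$
*It decreases strictly from $\rho_{\rm DSH}$ to $0$ as $\delta$ goes from $0$ to $\infty$. In particular, $\rho^*(\delta)<\rho_{\rm DSH}\le\rho_{\rm BH}$ for all $\delta>0$. With $\rho_u=0$, the least query exponent is*
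$$-\frac1\delta\ln\left(1-\rho_0+\rho_0e^{-\delta}\right)<\rho_0,\qquad\text{where }\rho_0=1-\left(\frac{b-a}{1-ab}\right)^2 .$$

*Proof.* Let $P=Q$. Orthogonal vectors with $1-\|u\|^2=1-\|v\|^2=\sigma_s$ satisfy the conclusion of Lemma 2 under (II) alone. So (II) decides attainability, and solving it gives $\rho^*$.

With $\sigma=e^{-\tau}$ and $s=e^{-\omega}$, we have $-\ln f_\sigma(s)=\int_0^\tau\coth(\omega-t)\,dt$. The logarithmic derivative of the integrand is $2/\sinh(2(\omega-t))$, which is larger for $s=b$ than for $s=a$. So the ratio of the integrands decreases strictly, and hence so does the ratio of the integrals. Its limit as $\tau\to0$ is $\rho_{\rm DSH}$, and its limit as $\sigma\to b$ is $0$. The bilinear family works for every $\delta$, so $\rho_{\rm BH}\ge\sup_\delta\rho^*(\delta)=\rho_{\rm DSH}$.

When $P=1$, the proof of Lemma 2 has $\ell=\ell_{\max}$ and uses only (I). Solving (I) gives the stated exponent. Strict convexity of the exponential shows that it is below $\rho_0$. □

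### 5.2. High Dimensions

**Corollary 2.** *If $d/\ln n\to\infty$, then $(\rho_u,\rho_q)$ is attainable if and only if*
$$(1-ab)\sqrt{\rho_q}+(b-a)\sqrt{\rho_u}\ge\sqrt{(1-a^2)(1-b^2)},$$
$$(1-a^2b^2)\rho_q+(b^2-a^2)\rho_u\ge(1+a^2)(1-b^2).$$
*In that case the bounds of Theorem 1 hold with an extra factor $d$.*

*Proof.* We have $\ln f_{e^{-\tau}}(s)=-\tau\frac{1+s^2}{1-s^2}+O(\tau^2)$. Divide (I) by $\sqrt\delta$, and divide the logarithm of (II) by $\delta$. As $\delta\to0$, they converge to the displayed conditions, locally uniformly in $a,b$.

A scheme can be restricted to a subspace of dimension $\lceil2\ln n/\delta\rceil$ for any fixed $\delta>0$. Necessity therefore follows from Theorem 3.

Conversely, increase $\rho_q$ slightly so that both conditions are strict. For small $\delta$, apply a Gaussian projection to dimension $\lceil2\ln n/\delta\rceil$ and normalize. By the Johnson–Lindenstrauss bound, a given inner product changes by more than $C\sqrt\delta$ with probability at most $1/n$, for an absolute constant $C$. Once $\delta$ is small enough, Theorem 1 applies with thresholds $a+C\sqrt\delta$ and $b-C\sqrt\delta$. By (H2), the exceptional event adds at most $n^{\rho_q-1+\eta}$ to (H3). Candidates are checked in the original space. □

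### 5.3. Numerical Values

The table evaluates the formulas in the limit $r\to0$, with returned angle at most $30^\circ$ (that is, $b=1/2$).

| Method | Exponent with $\rho_u=\rho_q$ | $\rho_q$ with $\rho_u=0$ |
|---|---|---|
| Bilinear (Liu et al., 2012) | 0.855 | – |
| Distance-sensitive (Aumüller et al., 2018) | 0.600 | – |
| Optimal, $d/\ln n\to\infty$ | 0.600 | 0.750 |
| Optimal, $d=10\ln n$ | 0.562 | 0.731 |
| Optimal, $d=2\ln n$ | 0.421 | 0.643 |

Our lower bound does not cover structures adapted to the data. For example, the farthest-neighbor structure of Hajiaghayi & Monemizadeh (2026) has almost linear space and query exponent $c^2(2-c^2)$ for approximation $1<c<\sqrt2$. It solves our problem through the map $x\mapsto xx^\top$, with $c^2=(1-a^2)/(1-b^2)$. In the setting of the table this gives $0.889$, which is larger than our exponents. As $c^2\to2$, however, its exponent tends to $0$ and falls below the data-independent optimum.

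## 6. Conclusions

Conditions (I) and (II) describe exactly the space and query exponents of data-independent hyperplane hashing, and planar filters attain all of them. In logarithmic dimension these filters strictly improve on bilinear and distance-sensitive hashing. In higher dimension the distance-sensitive exponent is the balanced point of the optimal curve. The results are asymptotic, and we have not evaluated the filters experimentally.
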